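\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{How Much Bandwidth Does Deadline Oblivious Scheduling Need to Serve Traffic to Completion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A key frame or a control message is worthless unless all of it arrives on time. ElAzzouni, Ekici and Shroff showed that a Base Station can ignore deadlines and stay constant-competitive when rewards are concave, and left traffic that must be completed for future work. We study this problem for arbitrary nondecreasing step rewards. An adversary fixes the jobs and channels in advance. The scheduler is randomized, has $s$ times the rates of the prescient optimum, and knows a bound $n$ on the number of simultaneously active jobs. In the first part, we give a deadline oblivious algorithm for a class of rate regions that includes every Gaussian MIMO broadcast channel with a sum power constraint. Its competitive ratio is $O(n^{1/\lfloor s\rfloor})$ for each fixed non-integer $s>1$, and tends to one for $s\ge(1+\eta)\ln n/\ln\ln n$ and fixed $\eta>0$. Both the exponent and the threshold are optimal, even for schedulers that know the deadlines. Without extra bandwidth, all-or-nothing jobs on a fixed-rate time-shared channel admit a constant-competitive deadline oblivious scheduler if their laxity is a large enough multiple of $\log n$, and none if it is $o(\log n)$. In the second part, we allow arbitrary convex rate regions and $n$ jobs in total. The optimal ratio is then $1+n/s^3$ up to polylogarithmic factors, and a deadline oblivious scheduler again attains it. The shape of the rate region thus moves the required bandwidth from $\ln n/\ln\ln n$ to $n^{1/3\pm o(1)}$. Running time is not restricted in these results.
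\end{abstract}

\section{Introduction}
Cellular downlinks carry a growing volume of traffic with hard deadlines. Some of it degrades gracefully and is well described by a concave reward for the amount delivered on time. Much of it does not. An encoded frame, a game state update or a control command can be used only after its last bit arrives, and layered video gains quality in jumps. For such traffic, service is an investment, which is lost if the channel fades or the job expires too early.

ElAzzouni, Ekici and Shroff \cite{ees} proposed \emph{deadline oblivious} scheduling, in which the Base Station (BS) sees which jobs are active but not when they will expire. For concave rewards and arbitrary time-varying convex rate regions, they gave a primal-dual algorithm with a competitive ratio of about $3.6$. They closed by asking how many jobs are served to completion, and how to support traffic that requires it. Our lower bounds show that no online scheduler is constant-competitive for such traffic without some advantage over the prescient optimum. The question is therefore: \textbf{how much extra bandwidth does completion cost, and does a deadline oblivious scheduler pay more than any other?}

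Two difficulties arise. First, the BS must decide which jobs to invest in before it knows which can be finished. We admit each job with a probability that grows with the service it \emph{could} have received so far. Second, in a non-orthogonal rate region that service depends on which other jobs were admitted. We handle this by overbooking the region through a concave program. The resulting guarantee rests on an exchange property, which broadcast capacity regions have and general convex regions lack.

Our results concern randomized schedulers with $s$ times the rates of the optimum, on inputs fixed in advance. Rewards are arbitrary nondecreasing step functions unless stated otherwise. The contributions are as follows.
\begin{enumerate}
\item We give the Deadline Oblivious Completion (DOC) algorithm for at most $n$ simultaneously active jobs, with $n$ known. It covers time-sharing regions, polymatroids, and sum-power Gaussian MIMO broadcast channels, under arbitrary fading. Its ratio is $O(n^{1/\lfloor s\rfloor})$ for fixed non-integer $s>1$, and $1+o(1)$ for $s\ge(1+\eta)\ln n/\ln\ln n$ (Theorem \ref{key} and Corollary \ref{sharp}). The bounds do not depend on sizes, values, deadlines or the number of antennas.
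\item We show that no scheduler has a better exponent, and that every scheduler has an unbounded ratio for $s\le(1-\eta)\ln n/\ln\ln n$. This holds even with known deadlines and a single antenna (Theorem \ref{lower}).
\item We show that laxity can replace bandwidth for all-or-nothing jobs on a fixed-rate time-shared channel. Deadline oblivious scheduling needs laxity $\Theta(\log n)$ to be constant-competitive there (Theorem \ref{lax}).
\item For arbitrary convex regions and at most $n$ jobs in total, with $n$ known, we show that the optimal ratio is $1+n/s^3$ up to polylogarithmic factors, with or without deadline information (Theorem \ref{general}). This algorithm takes exponential time.
\end{enumerate}

Online allocation with concave rewards is well understood. The ratio $e/(e-1)$ is known for concave returns \cite{dj}, for allocations that serve several agents at once \cite{page}, and for all concave objectives with diminishing returns \cite{patton}. Water-filling is minimax optimal on polymatroids for objectives that favor equal loads \cite{bdk}. Completion rewards instead favor concentrated service. They have been studied mainly on machines of constant speed with known deadlines, where slightly faster machines \cite{kp,im} or constant laxity \cite{lucier,ems} give constant ratios. Online set packing \cite{emek} treats frames that need all of a prescribed collection of slots.

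The closest work is that of Awerbuch, Azar, Fiat and Leighton \cite{aafl}. They choose among candidates with probabilities that grow geometrically with past performance, and so complete jobs on workstations of adversarial availability with logarithmic slack. Our admission rule is their idea. The new task is to run it for many weighted jobs that compete within a changing rate region. Our overbooking step is a form of contention resolution \cite{cvz}, and the exchange property is a continuous relative of those in \cite{gm,fnsw}. The algorithm for general regions uses multiplicative weights \cite{lw}, and the lower bounds use shrinking random sets in the spirit of \cite{kvv}.

\section{System Model}
We use the model of \cite{ees} without concavity. A BS serves a finite set $U$ of users over finitely many slots. In slot $t$ it observes a rate region $\R[t]\subset\mathbb{R}_+^U$, which is compact, convex and closed under decreasing coordinates. The rate of a user may be divided freely among its jobs. The \emph{peak rate} of a job is the largest rate its user can get alone.

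Job $j$ has a user, an arrival time, a deadline and a reward function $f_j$. It is \emph{active} from its arrival to its deadline, whatever service it has received. We call this interval its window. The function $f_j$ is nondecreasing and right-continuous, takes finitely many values, and has $f_j(0)=0$. This covers every nondecreasing reward for a finite number of bits, and none of our bounds depends on the number of steps. Service past the last step is discarded. A job is \emph{all-or-nothing} if $f_j$ has a single step, whose position is the job's size.

The BS learns the user and the reward function when a job arrives. A \emph{deadline aware} scheduler also learns the deadline. A \emph{deadline oblivious} scheduler sees only the current set of active jobs. Both know a bound $n$ on the number of jobs active in any slot.

We regard each slot as a time interval of unit length. The BS may plan piecewise constant rates inside a slot, since their average is feasible by convexity. We write $\log$ for $\log_2$, $e_u$ for a unit vector, and $x(A)=\sum_{u\in A}x_u$.

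\section{Problem Formulation}
If job $j$ receives service $X_j$ in its window, the total reward is $P=\sum_j f_j(X_j)$. Let $P^*$ be the reward of OPT, the best schedule that knows the whole input and uses the regions $\R[t]$.

\begin{definition}
An online scheduler has \emph{bandwidth} $s\ge1$ if it uses the regions $s\R[t]$. It is $\gamma$-\emph{competitive} if $P^*\le\gamma\,\E[P]$ on every input, where the input is fixed before the scheduler's random choices.
\end{definition}

\subsection*{Targets}
Fix a base $\beta>1$ and round every positive value of $f_j$ down to an integer power of $\beta$. Each power that occurs defines a \emph{target} $k$ of job $j$. Its value $v_k$ is that power, its size is $Y_k=\min\{x:f_j(x)\ge v_k\}$, and its weight is $w_k=v_k/Y_k$. The target is \emph{met} if $X_j\ge Y_k$. A met target has value at most $f_j(X_j)$, so summing a geometric series for each job gives
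\begin{equation}\label{met}
\sum_{k\text{ met}}v_k\le\frac{\beta}{\beta-1}P .
\end{equation}
For each job that earns a positive reward under OPT, take the most valuable target that OPT meets. Let $G$ be the set of these targets. Then
\begin{equation}\label{G}
v(G)\ge P^*/\beta .
\end{equation}

\subsection*{The Exchange Property}
\begin{definition}
A region $R$ has the $\alpha$-\emph{exchange property} if for all $x,y\in R$ there are vectors $d^u$, one for each coordinate $u$, with
\[
0\le d^u\le x,\qquad x-d^u+y_ue_u\in R,\qquad \sum_u d^u\le\alpha x .
\]
\end{definition}
In words, each coordinate of $y$ can be inserted into $x$ on its own, and these separate insertions displace at most $\alpha x$ in total. The property is preserved by scaling and by Minkowski sums, which model separate subcarriers.

It is also preserved when users are split into jobs or targets. Given $x,y$ in the split region, take the vectors $d^u$ for their per-user sums. Suppose coordinate $k$ carries a fraction $\theta$ of the rate of user $u$ in $y$. To insert it, remove $\theta d^u$ from the per-user sums of $x$, dividing each user's loss in proportion to $x$. The result is feasible by convexity, and the removals sum to at most $\alpha x$.

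Consider the Gaussian MIMO broadcast channel with channel matrices $H_u$, unit noise and total power $p_0>0$. By \cite{vjg,wss}, its capacity region consists of the $x\ge0$ for which there are matrices $Q_u\succeq0$ with $\sum_u\operatorname{tr}Q_u\le p_0$ and
\begin{equation}\label{bc}
x(A)\le\log\det\Big(I+\sum_{u\in A}H_u^\dagger Q_uH_u\Big)\quad\forall A\subseteq U .
\end{equation}

\begin{lemma}\label{exch}
Time-sharing regions $\{x\ge0:\sum_u x_u/r_u\le1\}$ and polymatroids have the $1$-exchange property. The region \eqref{bc} has the $2$-exchange property.
\end{lemma}
\begin{proof}
For time sharing, take $d^u=(y_u/r_u)x$, omitting users with $r_u=0$.

For the other cases, let $U'$ be a second copy of $U$. Let $\mathcal P$ be a polymatroid on $U\cup U'$ that contains $(x,0)$ and $(0,y)$. We claim that there are vectors $g^u$ with
\begin{equation}\label{poly}
0\le g^u\le x,\quad (x-g^u,\,y_ue_u)\in\mathcal P,\quad \sum_u g^u\le x .
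\end{equation}
The vectors of $\mathcal P$ below $(x,y)$ form a polymatroid \cite[Ch.~44]{schrijver}. Its rank function $r$ agrees with $x$ on subsets of $U$ and with $y$ on subsets of $U'$. Fix $w\in\mathbb{R}_+^U$ and order $U$ by decreasing $w$. Run the polymatroid greedy algorithm on $u'$ and then on $U$ in this order. It gives a point $(x-g^u,y_ue_u)$ that satisfies the first two conditions. For each prefix $A$ of $U$,
\[
g^u(A)=y_u-\big(r(A\cup\{u'\})-r(A)\big).
\]
Submodularity and monotonicity now give
\[
\sum_u g^u(A)\le y(U)-r(A\cup U')+r(A)\le x(A).
\]
As $w$ is a nonnegative combination of indicators of prefixes, $\langle w,\sum_u g^u\rangle\le\langle w,x\rangle$. The sums $\sum_u g^u$ allowed by the first two conditions form a compact convex set. We have shown that no $w\ge0$ strictly separates this set from $\{z:z\le x\}$. The two sets therefore meet, which proves \eqref{poly}.

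For a polymatroid region with rank function $\rho$, apply \eqref{poly} to the rank function $A\cup B'\mapsto\rho(A\cup B)$ and take $d^u=g^u$.

For \eqref{bc}, let the matrices $Q$ and $Q'$ certify $x$ and $y$. Write $M(A)$ and $M'(A)$ for the corresponding matrix sums. Apply \eqref{poly} to the polymatroid rank function
\[
A\cup B'\mapsto\log\det(I+M(A)+M'(B)).
\]
Put $\theta_u=\operatorname{tr}Q'_u/p_0$ and $z=(1-\theta_u)(x-g^u)+y_ue_u$. For $A\ni u$, concavity of $\log\det$ gives
\begin{align*}
z(A)&\le(1-\theta_u)\log\det(I+M(A)+M'(\{u\}))\\
&\qquad+\theta_u\log\det(I+M'(\{u\}))\\
&\le\log\det(I+(1-\theta_u)M(A)+M'(\{u\})).
\end{align*}
For $A\not\ni u$ the same holds without $M'(\{u\})$. So $z$ is certified by scaling $Q$ by $1-\theta_u$ and adding $Q'_u$ for user $u$, which uses power at most $p_0$. Take $d^u=\theta_ux+(1-\theta_u)g^u$. Since $\sum_u\theta_u\le1$, these vectors sum to at most $2x$.
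\end{proof}

\section{Deadline Oblivious Completion (DOC) Algorithm}
\subsection{Algorithm}
DOC keeps a deterministic account of \emph{promised} service and honors a random part of it. Each target climbs a ladder of $L$ levels. It gains a level whenever it has been promised slightly more than its size, and each level multiplies its chance of real service by $m$. A target may stall, but the expected service wasted on it is then paid for by its chance of completion one level lower.

The parameters are $\eps\in(0,1)$, a real $m\ge2$ and an integer $L\ge1$. Set
\[
\beta=1+\eps,\qquad\delta=\eps^2/2,\qquad q_\ell=\delta m^\ell/n ,
\]
and assume $q_{L-1}\le1$.

At a given time, let $F$ be the set of targets of active jobs at levels $1,\dots,L-1$. Write $q^k=q_\ell$ when $k$ is at level $\ell$. Let $\mathcal R\subset\mathbb{R}_+^F$ be the region that $s\R[t]$ induces on $F$, and define
\[
V(c)=\max\{\langle w,x\rangle:x\in\mathcal R,\ x\le c\}.
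\]
This function is bounded, continuous and concave. Let $S\subseteq F$ contain each $k$ independently with probability $q^k$, and let $c_S$ equal $c$ on $S$ and zero elsewhere. The promised rates solve the \emph{overbooking problem}
\begin{equation}\label{over}
\max_{c\ge0}\ \E[V(c_S)]-(1-\delta)\sum_{k\in F}q^kw_kc_k .
\end{equation}
A maximizer exists because $V$ is bounded and continuous. Let $x(S)$ attain $V(c_S)$. All ties are broken deterministically.

\begin{algorithm}
\caption{DOC Algorithm}
When a job arrives, make it a \emph{scout} with probability $q_0$. Put each of its targets $k$ at level $0$ and draw $\xi_k$ uniformly from $[0,1]$. All draws are independent\;
Promise each level $0$ target of an active job the peak rate of that job in $s\R[t]$\;
Promise the targets in $F$ the rates that solve \eqref{over}\;
If some active job is a scout, serve the first such job at its peak rate. Otherwise transmit $x(S)$ for $S=\{k\in F:\xi_k\le q^k\}$\;
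When the service promised to $k$ at its current level reaches $Y_k/(1-\eps)$, move $k$ up one level. At level $L$ it receives no further promises\;
Repeat lines 2--4 at every new slot and every change of level\;
\end{algorithm}

DOC never uses a deadline. Its levels and promises are determined by the input alone, and there are finitely many changes of level.

\subsection{Analysis}
\begin{theorem}[Key Theorem]\label{key}
Suppose that every $\R[t]$ has the $\alpha$-exchange property and that $L<(1-\eps)s$. Then DOC with bandwidth $s$ is $\gamma$-competitive for
\[
\gamma=\frac{1+\eps}{1-\eps}\left(\frac1{q_{L-1}}+\frac{8\alpha m}{\eps^3\big((1-\eps)s-L\big)}\right).
\]
\end{theorem}

The proof uses three lemmas. The first says that promises are nearly kept, and that no feasible vector exceeds them by much.

\begin{lemma}\label{book}
If $\mathcal R$ has the $\alpha$-exchange property, the solution of \eqref{over} satisfies, for all $k\in F$ and $y\in\mathcal R$,
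\begin{gather}
\E[x_k(S)\mid k\in S]\ge(1-\delta)c_k,\label{kept}\\
\sum_{k\in F}w_k(y_k-c_k)^+\le\frac\alpha\delta\sum_{k\in F}q^kw_kc_k.\label{price}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Delta_k(b)=\E[V(c_{S\setminus k}+be_k)-V(c_{S\setminus k})]$. Replace $c_k$ by $b$ in \eqref{over}. By independence, the objective becomes a constant plus $q^k(\Delta_k(b)-(1-\delta)w_kb)$. Hence for all $b\ge0$,
\begin{equation}\label{best}
\Delta_k(b)-(1-\delta)w_kb\le\Delta_k(c_k)-(1-\delta)w_kc_k .
\end{equation}
Deleting coordinate $k$ from $x(S)$ shows that $V(c_S)-V(c_{S\setminus k})\le w_kx_k(S)$. Therefore
\begin{equation}\label{marg}
\Delta_k(c_k)\le w_k\E[x_k(S)\mid k\in S]\le w_kc_k .
\end{equation}
Taking $b=0$ in \eqref{best} and using \eqref{marg} gives \eqref{kept}. Taking $b=y_k$ gives
\begin{equation}\label{gap}
\delta w_k(y_k-c_k)\le w_ky_k-\Delta_k(y_k).
\end{equation}
Let $d^k(S)$ be exchange vectors for $x(S)$ and $y$. Then
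\begin{align*}
V(c_{S\setminus k}+y_ke_k)-V(c_{S\setminus k})
&\overset{\mathrm{(a)}}{\ge}V(c_S+y_ke_k)-V(c_S)\\
&\overset{\mathrm{(b)}}{\ge}w_ky_k-\langle w,d^k(S)\rangle .
\end{align*}
Here (a) is concavity along $e_k$, and (b) uses the feasible point $x(S)-d^k(S)+y_ke_k$. With \eqref{gap} and $d^k\ge0$, this gives $\delta w_k(y_k-c_k)^+\le\E\langle w,d^k(S)\rangle$. The right sides sum to at most $\alpha\E\langle w,x(S)\rangle\le\alpha\sum_kq^kw_kc_k$.
\end{proof}

Let $\pi_k=q_\ell$ if $\ell$ is the last level that target $k$ finishes. Let $\pi_k=0$ if it finishes none.

\begin{lemma}\label{success}
Target $k$ is met with probability at least $(1-\eps)\pi_k$.
\end{lemma}
\begin{proof}
Suppose $k$ finishes level $\ell$. If $\ell=0$, condition on its job being a scout. If $\ell\ge1$, condition on $\xi_k\le q_\ell$. The conditioning event has probability $q_\ell$.

Fix a time at which $k$ is at level $\ell$, and let $z$ be the real rate of its job. If $\ell=0$, another active job is a scout with probability at most $nq_0=\delta$, and otherwise $z=c_k$. If $\ell\ge1$, some active job is a scout with probability at most $\delta$, independently of $S$, and otherwise $z\ge x_k(S)$. By \eqref{kept} and $x_k(S)\le c_k$, the conditional mean of $(c_k-z)^+$ is at most $2\delta c_k=\eps^2c_k$ in both cases.

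Integrate over the stay at level $\ell$. By Markov's inequality, the shortfall exceeds an $\eps$ fraction of the promised $Y_k/(1-\eps)$ with conditional probability at most $\eps$. Otherwise the job receives at least $Y_k$.
\end{proof}

Define the \emph{load} $\Lambda=\int\sum_{k\in F}q^kw_kc_k\,d\tau$, where $\tau$ ranges over the whole horizon.

\begin{lemma}\label{load}
$\displaystyle\Lambda\le\frac{4m}{\eps(1-\eps)^2}\,\E[P]$.
\end{lemma}
\begin{proof}
At level $\ell\in\{1,\dots,L-1\}$, target $k$ adds at most $q_\ell v_k/(1-\eps)$ to $\Lambda$. Every such level that it enters has $q_\ell\le m\pi_k$. Since $m\ge2$, its total contribution is at most $2m\pi_kv_k/(1-\eps)$. Lemma \ref{success} and \eqref{met} give $(1-\eps)\sum_k\pi_kv_k\le(2/\eps)\E[P]$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Let $G_1$ be the targets of $G$ that reach level $L$, and let $G_2=G\setminus G_1$. The targets of $G$ belong to distinct jobs, so Lemma \ref{success} gives
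\begin{equation}\label{G1}
(1-\eps)\,q_{L-1}\,v(G_1)\le\E[P].
\end{equation}
For $k\in G_2$, let $y_k(\tau)$ be the rate that OPT gives to its job. Over the window, $\int y_k\ge Y_k$ and $\int c_k\le LY_k/(1-\eps)$. Hence
\[
\Big(s-\frac{L}{1-\eps}\Big)v(G_2)\le\sum_{k\in G_2}\int w_k(sy_k-c_k)\,d\tau\le\frac\alpha\delta\Lambda .
\]
For the last step, targets at level $0$ have $sy_k\le c_k$, and the rates $sy_k$ of the others form a point of $\mathcal R$, to which \eqref{price} applies. By Lemma \ref{load},
\[
v(G_2)\le\frac{8\alpha m\,\E[P]}{(1-\eps)\eps^3((1-\eps)s-L)} .
\]
Combining this with \eqref{G1} and \eqref{G} completes the proof.
\end{proof}

\subsection{Optimality}
\begin{theorem}\label{lower}
Let $K\ge1$ be an integer with $K+1>s$, and suppose $m=\lfloor n^{1/K}\rfloor\ge2$. Every deadline aware scheduler with bandwidth $s$ has competitive ratio at least
\[
\Big(1-\frac s{K+1}\Big)\frac{m-1}{K}.
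\]
This holds for identical all-or-nothing jobs on a single-antenna Gaussian broadcast channel with gains in $\{0,1\}$.
\end{theorem}
\begin{proof}
There are $m^K$ users. Each has one job of size and value $1$, active in slots $1,\dots,K+1$. In slot $t$, the users in a set $J_t$ have gain $1$ and share a capacity of $1/(K+1)$. The others have gain $0$. The set $J_1$ contains all users, and $J_{t+1}$ is a uniformly random subset of $J_t$ of size $|J_t|/m$. OPT always serves the last surviving user, so $P^*=1$.

Let $Z_t$ be the service that the jobs in $J_t$ received before slot $t$. The scheduler provides less than one unit per slot, so $\E Z_{t+1}\le(\E Z_t+1)/m$. As $Z_1=0$, we get $\E Z_t\le1/(m-1)$. A job completed in slot $t$ belongs to $J_t$ and already held at least $\kappa=1-s/(K+1)$. Thus
\[
\E[P]\le\sum_{t=2}^{K+1}\frac{\E Z_t}{\kappa}\le\frac{K}{\kappa(m-1)}.
\]
The same bound then holds for some fixed choice of the sets.
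\end{proof}

\begin{corollary}\label{sharp}
Consider time-sharing regions, polymatroids, the regions \eqref{bc}, or all $\alpha$-exchange regions for a fixed $\alpha\ge1$. Let $\sigma_n=\ln n/\ln\ln n$ and fix $\eta\in(0,1)$. As $n\to\infty$, the best deadline oblivious ratio and the best deadline aware ratio both
\begin{enumerate}
\item are $\Theta(n^{1/\lfloor s\rfloor})$ for every fixed non-integer $s>1$;
\item tend to $1$ if $s\ge(1+\eta)\sigma_n$;
\item tend to infinity if $s\le(1-\eta)\sigma_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma \ref{exch} makes Theorem \ref{key} applicable, and the regions of Theorem \ref{lower} belong to all the listed classes.

For 1), use $K=L=\lfloor s\rfloor$. Run DOC with $\eps=(1-L/s)/2$ and $m=n^{1/L}$, so that $q_{L-1}=\delta/m$.

For 2), take $\eps=1/\ln\ln n$, $L=1+\lceil(1+\eta/2)\sigma_n\rceil$ and $m=(n/\delta)^{1/(L-1)}$. Then $q_{L-1}=1$ and $m=(\ln n)^{1/(1+\eta/2)+o(1)}$. Also $(1-\eps)s-L\ge(\eta/2-o(1))\sigma_n$, so $\gamma\to1$. An input with one completable job rules out a ratio below $1$.

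For 3), take $K=\lceil(1-\eta/2)\sigma_n\rceil$. Then $1-s/(K+1)\ge\eta/2$ and $m=(\ln n)^{1/(1-\eta/2)-o(1)}$, so $m/K\to\infty$.
\end{proof}

\subsection{Lightweight Algorithm}
For time-sharing regions, sorting can replace \eqref{over}. Let $r_k$ be the peak rate of target $k$ in $\mathcal R$, and order $F$ by decreasing $w_kr_k$. Take the shortest prefix whose probabilities $q^k$ sum to at least $\delta$, or all of $F$ if there is none. Promise $r_k$ to each target of the prefix and zero to the rest. The vector $x(S)$ gives the whole channel to the first member of $S$ in the prefix, if any.

A target of the prefix is preceded by a member of $S$ with probability less than $\delta$, which gives \eqref{kept}. If the prefix is all of $F$, the left side of \eqref{price} is zero. Otherwise it is at most the smallest $w_kr_k$ in the prefix, which gives \eqref{price} with $\alpha=1$. The analysis therefore applies unchanged.

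When the rates are fixed, this algorithm can use long windows in place of extra bandwidth. An input has \emph{laxity} $\lambda$ if each window is at least $\lambda$ times as long as the time needed to send the job at its peak rate.

\begin{theorem}\label{lax}
Consider all-or-nothing jobs, a fixed time-sharing region, and $s=1$. With laxity at least $8(\log n+4)$, lightweight DOC is $O(1)$-competitive. With laxity $o(\log n)$, the best deadline oblivious ratio tends to infinity, even for one user.
\end{theorem}
\begin{proof}
Take $\eps=1/2$, $m=2$ and $L=\lfloor\log n\rfloor+4$. Then $\delta=1/8$ and $q_{L-1}\in(1/2,1]$. Lemmas \ref{success} and \ref{load} and inequality \eqref{G1} do not use the condition $L<(1-\eps)s$. It therefore suffices to prove $v(G_2)\le64\Lambda$.

Let $p(\tau)=8\sum_{k\in F}q^kw_kc_k$ and $D_k=w_kr_k$. Fix $k\in G_2$. Throughout its window, $w_k(r_k-c_k)\le p(\tau)$. This is trivial at level $0$, and at other levels it is \eqref{price} with $y=r_ke_k$. Since $\int c_k\le2LY_k$, we have $c_k>r_k/2$ for time at most $4LY_k/r_k$. This is at most half of the window, so $p\ge D_k/2$ on at least half of it.

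For $\theta>0$, consider the windows of the targets of $G_2$ with $D_k>\theta$. A minimal subfamily with the same union covers each point at most twice. The union therefore has length at most $4|\{\tau:p(\tau)>\theta/2\}|$. Inside it, OPT spends time at least $Y_k/r_k$ on each of these targets. As $v_k=D_kY_k/r_k$,
\[
v(G_2)=\int_0^\infty\!\!\sum_{k\in G_2:\,D_k>\theta}\frac{Y_k}{r_k}\,d\theta\le8\int p\,d\tau=64\Lambda .
\]

For the lower bound, round $\lambda$ up to a positive integer. Fix an integer $m\ge2$ and put $K=\lfloor\log_mn\rfloor$. A link of capacity $1/2$ per slot receives $m^K$ jobs of size and value $1$ at time zero. After each of the slots $2\lambda,\dots,2\lambda+K-1$, a uniformly random $1/m$ fraction of the active jobs survives. The last job expires one slot later. Some job expires after each of these $K+1$ slots, so $P^*\ge K/2$.

The scheduler completes at most $\lambda$ jobs in the first $2\lambda$ slots. A job completed later holds at least $1/2$ at the start of its final slot of service. A unit of service survives each round of expirations with probability $1/m$, so it survives at most $1/(m-1)$ rounds in expectation. The total service is at most $\lambda+K/2$. Hence
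\[
\E[P]\le\lambda+\frac{2\lambda+K}{m-1}.
\]
If $\lambda=o(\log n)$, the ratio is at least $(m-1)/2-o(1)$, and $m$ was arbitrary.
\end{proof}

With known deadlines, any fixed laxity above one gives a constant ratio \cite{lucier}. On a fixed channel, deadline information is thus worth a factor $\Theta(\log n)$ in laxity.

\section{Arbitrary Convex Rate Regions}
We now drop the exchange property and allow all the regions of \cite{ees}. In this section, $n\ge2$ is a known bound on the \emph{total} number of jobs, which are numbered in order of arrival.

\begin{theorem}\label{general}
For arbitrary convex regions and every $s\ge1$, there is a deadline oblivious scheduler with competitive ratio
\[
O\big(1+n\log^9n/s^3\big).
\]
Every deadline aware scheduler has ratio $\Omega\big(1+n/(s^3\log^2n)\big)$, even for identical all-or-nothing jobs with a common window.
\end{theorem}

We may assume that $n$ is large, because serving one uniformly random job at its peak rate is $n$-competitive.

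\subsection{Lower Bound}
We hide the set of jobs that OPT completes among many random sets. The scheduler cannot invest in any one set for long, and its investments in different sets rarely add up on the same job.

Assume that $s\le n$ is an integer. Rounding up at most doubles $s$, and the bound is trivial for larger $s$. Put $\rho=\lceil2\log n\rceil$, $K=4\rho s$ and $p=1/(48s)$.

\begin{lemma}\label{family}
There is an indexed family $\mathcal F$ of $n^{2(K-1)}$ sets of jobs, of average size at least $pn/2$, with the following property. For any subfamily of at most $2K$ members, fewer than $4K^2$ jobs lie in $\rho$ or more of them.
\end{lemma}
\begin{proof}
Put each job in each member independently with probability $p$. It suffices to consider subfamilies of exactly $2K$ members. A job lies in at least $\rho$ of $2K$ given members with probability at most
\[
\binom{2K}{\rho}p^\rho\le(e/6)^\rho\le n^{-2}.
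\]
A union bound over subfamilies and sets of $4K^2$ jobs bounds the failure probability by $n^{4K(K-1)}n^{4K^2}n^{-8K^2}=n^{-4K}$. The total size of the members is binomial with mean at least $n^{2(K-1)}/48$. By Chebyshev's inequality, it is at least half its mean with probability above $1/2$.
\end{proof}

Each of $n$ users has one job of size and value $1$, active in slots $1,\dots,K$. Let $\mathcal F_1=\mathcal F$, and let $\mathcal F_{t+1}$ be a uniformly random $n^{-2}$ fraction of $\mathcal F_t$. The region $\R[t]$ is the downward closure of the convex hull of the vectors $\mathbf 1_A/K$, $A\in\mathcal F_t$. The single member of $\mathcal F_K$ is uniform in $\mathcal F$ and can be served in every slot. Hence $\E[P^*]\ge n/(96s)$.

In slot $t$, the scheduler's allocation is at most $(s/K)\sum_{A\in\mathcal F_t}\theta_{tA}\mathbf 1_A$, for weights $\theta_{tA}\ge0$ that sum to $1$ and are chosen before $\mathcal F_{t+1}$. Let $\theta_A=\sum_t\theta_{tA}$. The expected total weight placed on sets that survive to the next slot is at most $K/n^2$. If some $\theta_A>2$, this total exceeds $1$. That event has probability at most $K/n^2$ and adds at most $K/n$ to $\E[P]$.

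Suppose instead that all $\theta_A\le2$. Sample each member $A$ independently with probability $\theta_A/2$. By Markov's inequality, the sample has at most $2K$ members with probability at least $3/4$. A completed job $j$ has $\sum_{A\ni j}\theta_A\ge K/s=4\rho$. By the Chernoff bound, it lies in at least $\rho$ sampled members with probability at least $1-e^{-\rho/4}\ge3/4$. So some sample of at most $2K$ members covers at least half of the completed jobs $\rho$ times each. By Lemma \ref{family}, at most $8K^2$ jobs are completed.

Thus $\E[P]\le9K^2=O(s^2\log^2n)$, which proves the lower bound in Theorem \ref{general}.

\subsection{The Bundle Algorithm}
We first treat all-or-nothing jobs of value $1$. After rescaling coordinates, all sizes are $1$. Let $\mathcal R(\tau)$ now denote the region available to OPT on the active jobs. Let $G$ be the set of jobs that OPT completes, and put $g=|G|$. When $g$ is large, a greedy rule suffices.

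\begin{lemma}\label{greedy}
With bandwidth $b$, maximizing the total rate of the unfinished jobs at all times completes at least $g-n/b$ jobs.
\end{lemma}
\begin{proof}
Suppose $z$ jobs of $G$ are never finished. The rule could always have given them $b$ times their rates under OPT. Its total service is therefore at least $bz$, and it is at most $n$.
\end{proof}

For smaller $g$, we learn which jobs can be served together. Fix an integer $1\le h\le n$ and a number $b\ge8h\log n$. A \emph{bundle} is a set of $h$ job indices. The algorithm has a deterministic part and a lottery.

\emph{Simulation.} Each bundle $B$ simulates a vector $x^B(\tau)\in b\mathcal R(\tau)$. It has the largest total rate among vectors supported on the jobs of $B$ that are not retired, as defined below. The bundle has a weight $W_B$, initially $1$, and works in \emph{rounds}. A round becomes \emph{full} when its simulated service totals $2h$. Then $W_B$ doubles and a new round starts. Simultaneous doublings are processed one at a time.

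\emph{Epochs.} An epoch that starts with total weight $W$ ends at the first doubling that brings the total to $2W$ or more. All rounds in progress are then abandoned, and every bundle starts a round in a new epoch. The \emph{mass} of a round is $p=W_B/W$, where $W_B$ is the weight during that round.

A full round of mass $p$ adds $pW$ to the total weight. Unless it ends the epoch, it is followed by a round of mass $2p$. Consequently:
\begin{enumerate}
\item the rounds in progress have total mass less than $2$;
\item all rounds of one epoch have total mass at most $3$;
\item the full rounds of a finished epoch have total mass at least $1$;
\item a finished epoch multiplies the total weight by less than $4$, and an unfinished one by less than $2$.
\end{enumerate}

\emph{Retirement.} The BS transmits $\sum_Bp_Bx^B$, where $p_B$ is the mass of the current round of $B$. By 1), this needs bandwidth at most $2b$. A job \emph{retires} when this transmission alone has completed it.

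\emph{Lottery.} When a round of mass $p$ starts, it has one ticket for each integer $i\ge0$ with $2^i\le2h$. Ticket $i$ has \emph{share} $2^{-i}$ and is drawn independently with probability $\min(1,2^ip)$. A drawn ticket is granted if the shares granted in the epoch, including its own, total at most $2\mu+1$. Here $\mu=3(\log h+2)$. For each granted ticket, the BS also transmits $2^{-i}x^B$ during that round.

The total bandwidth is at most $(2\mu+3)b=O(b\log n)$. The lottery does not affect the simulation, the epochs or the retirements.

\begin{lemma}\label{bundle}
The bundle algorithm completes at least $\min\{g-h+1,\ hb/96\}$ jobs in expectation.
\end{lemma}
\begin{proof}
Retired jobs are complete. We may therefore assume that some bundle $B\subseteq G$ has no job that ever retires. Its simulated service is then at least $bh$. Let $N$ be its number of full rounds, and let $E$ be the number of finished epochs. It has at most $E+1$ other rounds, so $bh\le2h(N+E+1)$. By 4), $2^N\le2\cdot4^En^h$. Together these give
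\[
b/2\le h\log n+3E+2 .
\]
Since $h\log n+2\le b/4$, we get $E\ge b/12$.

In a full round of any bundle, let $z_j$ be the simulated service of job $j$. These numbers sum to $2h$, and at most $h$ of them are nonzero. Those with $z_j\ge1$ thus sum to at least $h$. Define
\[
\lambda_j=\sum_{\text{full rounds with }z_j\ge1}p\,z_j .
\]
Retirement ensures $\lambda_j\le1$, and 3) gives $\sum_j\lambda_j\ge hE$.

Call ticket $i$ of a full round \emph{good} for $j$ if $2^i\le z_j$. A granted good ticket completes $j$. A good ticket is drawn with probability $2^ip$, because $2^ip\le z_jp\le1$. The largest good $i$ of a round has $2^i\ge z_j/2$, so these probabilities sum to at least $\lambda_j/2$. Some good ticket is therefore drawn with probability at least $1-e^{-\lambda_j/2}\ge\lambda_j/4$.

Condition on which good ticket is drawn first. By 2) and independence, the other drawn tickets of its epoch have expected total share at most $\mu$. By Markov's inequality, the ticket is granted with probability at least $1/2$. So $j$ is completed with probability at least $\lambda_j/8$. Summing over $j$ gives $hE/8\ge hb/96$.
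\end{proof}

\begin{lemma}\label{unit}
Let $8\log n\le b\le n$. For all-or-nothing jobs of equal value, there is a deadline oblivious scheduler with bandwidth $O(b\log n)$ and ratio $O(1+n\log n/b^3)$.
\end{lemma}
\begin{proof}
Run three schedulers on separate bandwidth: the greedy rule, the bundle algorithm with $h=1$, and the bundle algorithm with $h=\lfloor b/(8\log n)\rfloor$. If $g\ge2n/b$, the first completes at least $g/2$ jobs. If $g\le b$, the second completes at least $g/96$ in expectation. Otherwise $g-h+1\ge g/2$, and
\[
hb=\Omega(b^2/\log n)=\Omega\big(gb^3/(n\log n)\big),
\]
so the third gives the claim.
\end{proof}

\subsection{Arbitrary Rewards}
It remains to remove the dependence on the range of values.

\begin{proof}[Proof of the upper bound in Theorem \ref{general}]
Assume $P^*>0$. Use targets with $\beta=2$, and let $G$ again be the set in \eqref{G}. A target \emph{qualifies} when the peak rate of its job in $\R$, integrated over the elapsed part of its window, reaches half of its size. Let $v^*(\tau)$ be the largest value that has qualified by time $\tau$. Class $i$ consists of the targets of value $2^i$, at most one per job.

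While $v^*(\tau)/(8n^2)<2^i\le v^*(\tau)$, run the scheduler of Lemma \ref{unit} for class $i$ with respect to the regions $2\R[t]$. A target enters this scheduler when it qualifies and leaves when its job expires. Only $O(\log n)$ classes run at once. In addition, choose one job index uniformly at the start and serve that job at twice its peak rate. The total bandwidth is $O(b\log^2n)$.

Let $v^*$ be the final value of $v^*(\tau)$. The random job meets all of its qualified targets. So if $v^*\ge nP^*$, then $\E[P]\ge P^*$.

Otherwise, the targets of $G$ with value at most $v^*/(8n^2)$ are worth at most $P^*/8$ in total. By \eqref{G}, the others are worth at least $3P^*/8$. Each of them qualifies, and its class runs from that moment to the end. OPT delivers at least half of its size after it qualifies, so doubling OPT's rates completes it after that time. Apply Lemma \ref{unit} to each class and then use \eqref{met}. This gives the ratio $O(1+n\log n/b^3)$.

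Given $s$, take $b=\min\{n,\,c\,s/\log^2n\}$ for a small absolute constant $c>0$. If $b\ge8\log n$, the ratio is $O(1+n\log^7n/s^3)$. Otherwise $s=O(\log^3n)$, and serving one random job gives the ratio $n=O(n\log^9n/s^3)$.
\end{proof}

\section{Conclusion and Future Work}
We have determined how much bandwidth a randomized scheduler needs when traffic pays only on completion and the channel varies arbitrarily. On sum-power Gaussian broadcast channels with $n$ simultaneously active jobs, the threshold is $\ln n/\ln\ln n$. On arbitrary convex regions with $n$ jobs in total, it is $n^{1/3}$ up to polylogarithmic factors. Deadline information improves neither bound, although on a fixed time-shared channel it lowers the required laxity from logarithmic to constant.

Several questions remain. We have not determined the exponent at integer $s\ge2$. Theorem \ref{general} leaves a polylogarithmic gap, and its upper bound counts all jobs rather than the simultaneously active ones. Finally, we gave a low-complexity implementation only for time-sharing regions. A fast approximate solution of \eqref{over} for MIMO channels would be a natural next step.

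\end{document}
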